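# The Optimal Number of Communication Rounds for Federated Matrix-Wise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated optimizers, including the recent federated Muon methods, are usually analyzed under a bound $\delta$ on gradient heterogeneity. We determine how much communication this assumption can save. Consider $K$ clients with $L$-smooth non-convex objectives and initial gap $\Delta$, and let $T=L\Delta/\epsilon^2$. If $K\delta^2\lesssim\epsilon^2$, one round finds an $\epsilon$-stationary point. If $K\delta^2\gtrsim\epsilon^2\log^2T$ and $K$ exceeds an absolute constant, the optimal number of rounds in high dimension is
$$\Theta\Big(\frac{L\Delta}{\epsilon^2\log(2+\epsilon/\delta)}\Big).$$
Thus local computation saves only a logarithmic factor, even when the heterogeneity is far below the target accuracy. In the spectral geometry of Muon, with enough clients, even this factor disappears, and one Muon step per round is optimal. The lower bounds hold for all randomized protocols, with unlimited local computation and messages of any polynomial length. The upper bounds need only stochastic compositional oracles.

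## 1 Introduction

Federated learning (FL) trains one model on data held by many clients (McMahan et al., 2017). Communication is its main cost, so clients take several local steps between synchronizations. Most non-convex analyses justify these steps by assuming that the client gradients differ from the global gradient by at most $\delta$ in mean square.

This approach now covers nested objectives and matrix-wise models. Yan and Huang (2026) combine compositional gradient tracking with the Muon optimizer (Jordan et al., 2024). Under this heterogeneity assumption, their FedCoMuon finds an $\epsilon$-stationary point in $O(\epsilon^{-3})$ rounds.

However, the value of the assumption has remained unclear. Large-batch gradient descent needs $O(L\Delta/\epsilon^2)$ rounds without using it. When local work is unlimited, the closest lower bound we know is $\Omega(\min\{\delta^2,L\Delta\}/\epsilon^2)$, for zero-respecting methods (Patel et al., 2022). That bound is vacuous for $\delta\le\epsilon$ and is tight only for $\delta^2\gtrsim L\Delta$. We therefore ask: *When the clients' gradients are close, how many rounds does the best possible federated method need?*

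Our contributions are as follows, with $T=L\Delta/\epsilon^2$.

- We prove that every protocol needs $\Omega(T/\log(2+\epsilon/\delta))$ rounds once $K\gtrsim1+(\epsilon/\delta)^2\log^2T$. Each client may know its whole objective and perform any computation on it. At $\delta=\epsilon$, this raises the lower bound from $\Omega(1)$ to $\Omega(T)$.
- We match this bound up to a constant by averaging after $\Theta(\log(2+\epsilon/\delta))$ local steps. The condition on $K$ is nearly sharp, since one round suffices when $K\lesssim(\epsilon/\delta)^2$. We also show that some logarithmic factor in the condition is necessary.
- In the spectral geometry, we prove that the optimal number of rounds is $\Theta(T)$ for every $\delta>0$, given enough clients. No local variant of Muon can then improve on synchronous Muon in the worst case.

## 2 Related Work

### 2.1 Federated Learning

Karimireddy et al. (2020) analyzed FedAvg under bounded gradient dissimilarity. Woodworth et al. (2020) and Patel et al. (2024) compared local and minibatch methods on heterogeneous convex problems. In the non-convex case, local steps provably help under further structure, such as Hessian similarity or a small weak-convexity parameter (Patel et al., 2022; Luo et al., 2025). Our results show that some further structure is necessary for more than a logarithmic gain.

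Round lower bounds in this area usually restrict the algorithm to an oracle or span model (Arjevani and Shamir, 2015; Patel et al., 2022; Tyurin, 2025). Arjevani and Shamir, who studied convex problems, asked for multi-round bounds without such restrictions. Unrestricted bounds on total bits are known for quadratic objectives (Korhonen and Alistarh, 2021) and for discrete local search (Babichenko et al., 2019).

Our proofs borrow three ideas. Chains of hidden directions come from Carmon et al. (2020). Hiding a true instance among private copies, and then eliminating rounds one at a time, follows Alon et al. (2015). The square-root radii in Appendix C and the argument in Appendix E are inspired by the work of Bourgain (1986) on embedding trees.

### 2.2 Compositional Optimization

Wang et al. (2017) controlled the bias of nested stochastic gradients by tracking the inner map. Federated versions include ComFedL (Huang et al., 2021) and Local-SCGDM (Gao et al., 2022). Our hard instances have the identity as outer function, so the lower bounds apply to both compositional and single-level FL.

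### 2.3 Muon-Based Optimization

Muon takes steepest-descent steps in the spectral norm (Pethick et al., 2025). Federated variants were proposed by Takezawa et al. (2025), Yan and Huang (2026) and Bystrov et al. (2026). Zhang and Lin (2026) and Tao et al. (2026) proved lower bounds in this geometry. Those bounds count samples on one machine rather than rounds.

**Notation.** Let $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\operatorname{avg}$ denotes a uniform average. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Preliminaries

We consider the problem
$$\min_{W\in\mathbb R^{m\times n}}F(W)=\frac1K\sum_{k=1}^KF^k(W),\qquad F^k=f^k\circ g^k,$$
where $g^k(W)=\mathbb E_\xi\, g^k(W;\xi)\in\mathbb R^d$ and $f^k(y)=\mathbb E_\zeta\, f^k(y;\zeta)\in\mathbb R$.

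We treat two pairs $(\|\cdot\|_P,\|\cdot\|_D)$ of primal and dual norms. In the *Frobenius geometry*, both are $\|\cdot\|_F$, as in Yan and Huang (2026). In the *spectral geometry*, they are $\|\cdot\|$ and $\|\cdot\|_*$.

**Assumption 1 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** For all $k,W,W'$, we have $\|\nabla F^k(W)-\nabla F^k(W')\|_D\le L\|W-W'\|_P$ and $\|\nabla F^k(W)\|_D\le G$, where $G\ge\sqrt{L\Delta}$.

**Assumption 3 (Gradient heterogeneity).** For some $\delta>0$ and all $W$,
$$\frac1K\sum_{k=1}^K\|\nabla F^k(W)-\nabla F(W)\|_D^2\le\delta^2 .$$

**Assumption 4 (Stochastic oracles).** Each client can draw independent unbiased samples of $g^k$, $\nabla g^k$ and $\nabla f^k$, with variances at most $\sigma_g^2$, $\sigma_{\nabla g}^2$ and $\sigma_f^2$. The last two have second moments at most $C_g^2$ and $C_f^2$, and $\nabla f^k$ is $L_f$-Lipschitz. Here all norms are Euclidean or Frobenius.

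The constant $G$ affects only the message length of the algorithms.

**Protocols.** In each round of a *$B$-bit protocol*, all clients simultaneously broadcast $B$-bit strings. A client's message is any measurable function of its own objective, all earlier messages and a shared random seed. The output $\hat W$ is a function of the messages and the seed.

The protocol *succeeds* if $\|\nabla F(\hat W)\|_D\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Throughout, $T=L\Delta/\epsilon^2$.

## 4 Round-Optimal Federated Compositional Methods

Both methods use a plug-in estimator $Z^k(W)$ of $\nabla F^k(W)$ with accuracy parameter $\nu$. Let
$$\sigma=C_f\sigma_{\nabla g}+C_g\sigma_f+C_gL_f\sigma_g,\qquad b=\max\{1,\lceil4\sigma^2/\nu^2\rceil\}.$$
From three independent batches of size $b$, the client forms the averages $\hat u$ of $g^k(W;\xi)$, $\hat H$ of $\nabla g^k(W;\xi)$, and $\hat v$ of $\nabla f^k(\hat u;\zeta)$. It projects $\hat H(\hat v\otimes I_n)$ onto the Frobenius ball of radius $G$. It then rounds each entry to a multiple of $\nu/\sqrt{mn}$, and the result is $Z^k(W)$.

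### 4.1 Local Compositional Descent

Algorithm 1 is FedAvg with the full step size $1/L$. Client trajectories may then separate geometrically, which limits the number $\tau$ of local steps.

> **Algorithm 1.** Start from $\bar W=0$. In each of $R$ rounds:
> 1. Client $k$ sets $W_0^k=\bar W$ and computes $W^k_{t+1}=W_t^k-Z^k(W_t^k)/L$ for $0\le t<\tau$.
> 2. The clients send $W^k_\tau-W_0^k$, and $\bar W$ becomes $\operatorname{avg}_kW_\tau^k$.
>
> Draw a round and an index $0\le t<\tau$ uniformly in advance. Stop there and output $\operatorname{avg}_kW_t^k$.

### 4.2 Synchronous Compositional Muon

> **Algorithm 2.** Start from $W=0$. In each of $R$ rounds:
> 1. The clients send $Z^k(W)$. Let $U\Sigma V^\top$ be the compact SVD of their average.
> 2. Set $W\leftarrow W-\frac{\epsilon}{4L}UV^\top$.
>
> Output the starting point of a uniformly random round.

Both algorithms use messages of $O(mn\log(2+\tau G\sqrt{mn}/\nu))$ bits, with $\tau=1$ for Algorithm 2.

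## 5 Convergence Analysis and Lower Bounds

All proofs are in the appendices.

### 5.1 The Frobenius Geometry

**Theorem 1.** Let Assumptions 1–4 hold in the Frobenius geometry. The output of Algorithm 1 satisfies
$$\mathbb E\|\nabla F(\hat W)\|_F^2\le\frac{8L\Delta}{R\tau}+38\big((2^\tau-2)\delta+2^\tau\nu\big)^2 .$$

**Theorem 2.** Let $K_0=\lceil C(1+(\epsilon/\delta)^2\log^2T)\rceil$. Suppose that $T\ge C$, $K\ge K_0$ and $mn\ge CK_0^2T^2\log(KBT)$. In the Frobenius geometry, every successful $B$-bit protocol uses at least
$$\Big\lfloor\frac{c\,L\Delta}{\epsilon^2\log(2+\epsilon/\delta)}\Big\rfloor$$
rounds.

**Remark 1 (Parameter choice and complexity).** Take
$$\tau=\Big\lfloor\log_2\Big(2+\frac{\epsilon}{40\delta}\Big)\Big\rfloor,\qquad \nu=\frac{2^{-\tau}\epsilon}{40},\qquad R=\Big\lceil\frac{40T}\tau\Big\rceil .$$
The bound in Theorem 1 is then below $\epsilon^2/3$, so Algorithm 1 succeeds by Markov's inequality. This matches Theorem 2 up to a constant factor. The dimension condition involves only $\log B$, so it allows messages of any polynomial length. For $\delta\ge\epsilon$, each client uses $O(\epsilon^{-4})$ samples, as in FedCoMuon. We do not claim that this sample count is optimal.

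### 5.2 The Spectral Geometry

**Theorem 3.** Consider the spectral geometry.

(a) Under Assumptions 1–4, Algorithm 2 succeeds with $R=\lceil32T\rceil$ and $\nu=\epsilon/(24\sqrt{\min\{m,n\}})$.

(b) Let $K_0=\lceil C(1+(\epsilon/\delta)^2\log^2T+(\epsilon/\delta)^3)\rceil$. Suppose that $T\ge C$, $K\ge K_0$ and $\min\{m,n\}\ge CK_0^4T^2\log(KBT)$. Then every successful $B$-bit protocol uses at least $cT$ rounds.

Part (a) is the standard descent argument. Part (b) is the new statement.

**Remark 2 (Idea of the lower bounds).** The global objective descends along a hidden path. Each client sees this path inside a large tree of private decoys and cannot tell which branch is real. At any one point, only a few clients' decoys matter, so the heterogeneity is small.

A decoy must start within about $\delta/\epsilon$ of the true path. In the Frobenius geometry, it separates from the path in $\log(\epsilon/\delta)$ doubling steps. In the spectral geometry one step is enough, because changing a small fraction of the columns can already change a matrix by a constant in norm.

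### 5.3 The Condition on the Number of Clients

**Theorem 4.** Let Assumptions 1–3 hold, and let $T\ge2$.

(a) If $K\delta^2\le c\epsilon^2$, one round suffices in either geometry.

(b) In the Frobenius geometry, let $\lambda=1+\sqrt K\delta/\epsilon$. With unlimited local computation, $CT\exp(-c(\lambda^{-2}\log T)^{1/3})$ rounds suffice.

In both parts, each message consists of $O(mn)$ numbers of logarithmic precision.

**Remark 3.** By part (b), $o(T)$ rounds suffice when $\delta\ge\epsilon$ and $K\delta^2=o(\epsilon^2\log T)$. Hence the factor $\log^2T$ in Theorem 2 cannot be replaced by $o(\log T)$.

## 6 Conclusion

We determined the round complexity of non-convex federated optimization under bounded gradient heterogeneity, for arbitrary protocols in high dimension. With enough clients, it is $\Theta(T/\log(2+\epsilon/\delta))$ in the Frobenius geometry and $\Theta(T)$ in the geometry of Muon. The exact complexity remains open when $K$ lies between $c(\epsilon/\delta)^2$ and the thresholds $K_0$ above.

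## Appendix A. Convergence Analysis of Algorithms 1 and 2

**Lemma 1.** For every $W$, $\mathbb E\|Z^k(W)-\nabla F^k(W)\|_F^2\le\nu^2$.

*Proof.* Before projection and rounding, the error is
$$(\hat H-\nabla g^k)(\hat v\otimes I_n)+\nabla g^k\big((\hat v-\nabla f^k(g^k))\otimes I_n\big).$$
We use $\|A(v\otimes I_n)\|_F\le\|A\|_F\|v\|$. By independence, the first term has root mean square at most $C_f\sigma_{\nabla g}/\sqrt b$. The second has root mean square at most $C_g(\sigma_f+L_f\sigma_g)/\sqrt b$. These sum to at most $\nu/2$. Projection does not increase the error, and rounding adds at most $\nu/2$. ∎

**Proof of Theorem 1.** Fix a round. Let $X_0=\bar W$ and $X_{t+1}=X_t-\nabla F(X_t)/L$, and put $D_t^2=\operatorname{avg}_k\mathbb E\|W_t^k-X_t\|_F^2$. Write
$$Z^k(W_t^k)-\nabla F(X_t)=[Z^k(W_t^k)-\nabla F^k(W_t^k)]+[\nabla F^k(W_t^k)-\nabla F^k(X_t)]+[\nabla F^k(X_t)-\nabla F(X_t)].$$
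This gives $D_{t+1}\le2D_t+(\delta+\nu)/L$, so $D_t\le(2^t-1)(\delta+\nu)/L$.

Let $\bar W_t=\operatorname{avg}_kW_t^k$. The last bracket averages to zero over $k$. Hence, for $1\le t\le\tau$,
$$\big(\mathbb E\|\bar W_t-X_t\|_F^2\big)^{1/2}\le2D_{t-1}+\nu/L\le e/L,\qquad e:=(2^\tau-2)\delta+2^\tau\nu .$$

Smoothness gives $F(X_\tau)\le F(X_0)-\frac1{2L}\sum_{t<\tau}\|\nabla F(X_t)\|_F^2$ and $\|\nabla F(X_\tau)\|_F\le2\|\nabla F(X_{\tau-1})\|_F$. By smoothness and Young's inequality,
$$F(\bar W_\tau)\le F(X_\tau)+\tfrac1{4L}\|\nabla F(X_{\tau-1})\|_F^2+\tfrac{9L}2\|\bar W_\tau-X_\tau\|_F^2 .$$
Summing over rounds shows that the average of $\mathbb E\|\nabla F(X_t)\|_F^2$ is at most $4L\Delta/(R\tau)+18e^2$. Finally, $\mathbb E\|\nabla F(\bar W_t)\|_F^2\le2\mathbb E\|\nabla F(X_t)\|_F^2+2e^2$. ∎

**Proof of Theorem 3(a).** Let $\eta=\epsilon/(4L)$, and let $\bar Z$ be the averaged estimate. By Lemma 1, $\mathbb E\|\bar Z-\nabla F(W)\|_*\le\epsilon/24$. Since $\langle\bar Z,UV^\top\rangle=\|\bar Z\|_*$, each step decreases $F$ by at least
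$$\eta\|\nabla F(W)\|_*-2\eta\|\bar Z-\nabla F(W)\|_*-L\eta^2/2 .$$
Summing gives $\mathbb E\|\nabla F(\hat W)\|_*\le\epsilon/8+\epsilon/12+\epsilon/8=\epsilon/3$. Markov's inequality finishes the proof. ∎

## Appendix B. The Hidden Path Problem

Divide the clients into $K_0$ *types*, with at most $2K/K_0$ clients of each type. Clients of one type receive the same objective. From now on, $k\in[K_0]$ indexes types. A client average of nonnegative quantities is at most twice the corresponding type average.

Let $\gamma=N(0,I_q/q)$. A *key* consists of $Q$ columns in $\mathbb R^q$, and a *label* is a sequence of $\ell$ keys. Let $\pi$ be the law of a label whose columns are independent draws from $\gamma$. Fix a small power of two $\theta\le1/2$. We define a noise kernel $\mathcal N^k$ on labels.

- **Frobenius case.** Set $Q=1$ and $\ell=1+\log_2(1/\theta)$. Put $\theta_t=2^{t-1}\theta$ and $\alpha_t=\sqrt{1-\theta_t^2}$. The kernel replaces the $t$-th key $v$ by $\alpha_tv+\theta_tg$, with fresh $g\sim\gamma$.
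- **Spectral case.** Set $\ell=2$ and assume $K_0\ge1/\theta$. Let $\mathbb F$ be a field of characteristic two with $K_0\le|\mathbb F|<2K_0$, and regard the types as distinct elements of $\mathbb F$. Index the columns by $\mathbb F^2$, so that $Q\le4K_0^2$. Fix $A\subset\mathbb F$ of density $\theta$, and let $S_k=\{(a_1,a_2):a_1+ka_2\in A\}$. These sets have density $\theta$ and are pairwise independent. The kernel redraws the columns in $S_k$ of the first key and all columns of the second key.

Both kernels are reversible with respect to $\pi$.

A *random tree* of type $k$ is a complete $M$-ary tree of depth $J$. Each internal vertex has an independent center drawn from $\pi$. Its children receive labels by applying $\mathcal N^k$ independently to that center.

To plant a common path, draw labels $U_1,\dots,U_J$ independently from $\pi$. Independently for each type, choose a uniformly random root-to-leaf path. Give its vertex of depth $j$ the label $U_j$, and draw the center of that vertex's parent from $\mathcal N^k(U_j)$. Generate everything else as before. By reversibility, each single tree has the law of a random tree and is independent of the location of its planted path.

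Let $N=J\ell$. Each root-to-leaf path lists keys $v_1,\dots,v_N$, and the planted path lists $u_1,\dots,u_N$. Put $v_0=u_0$, a fixed public key with unit columns.

For $g\in\mathbb R^q$ and a key $u$, define
$$w(r)=(1-100r)_+^2,\qquad w_g(x)=w(\|x-g\|^2),\qquad \bar w_u(x)=\operatorname{avg}_{a\in[Q]}w_{u_a}(x_a).$$
In the *hidden path problem*, player $k$ sees tree $k$. The players must output $x$ with $\bar w_{u_N}(x)\ge1/3$.

**Lemma 2.** Suppose each player sends at most $B'$ bits per round. A protocol with $R<J$ rounds solves the hidden path problem with probability at most
$$3\Pr_{g\sim\gamma}(\|g\|\le0.1)+RK_0\sqrt{B'/M}.$$

*Proof.* We use induction on $R$. If $R=0$, the output is independent of $u_N$. A ball has largest Gaussian measure when centered at the origin, so Markov's inequality gives the bound.

Let $R\ge1$, and fix the protocol's randomness. For one player, let $Y$ be the root center and $\mathsf m$ the first message. Let $V_a$ and $\mathcal T_a$ be the label and subtree of the root's child $a$, and let $\iota$ be the planted child. Given $Y$, the pairs $(V_a,\mathcal T_a)$ are independent. The index $\iota$ is uniform and independent of the tree and the message. Hence
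$$I(\mathcal T_\iota;\mathsf m\mid Y,\iota,V_\iota)\le\frac1M\sum_aI(V_a,\mathcal T_a;\mathsf m\mid Y)\le\frac{B'}M .$$
Also, $V_\iota=U_1$, and $\mathcal T_\iota$ is independent of $(Y,\iota,U_1)$. For player $k$, write $E^k=(Y,\iota,\mathsf m)$ and $\mathcal T^k=\mathcal T_\iota$. We obtain $I(\mathcal T^k;E^k\mid U_1)\le B'/M$.

The subtrees $(\mathcal T^k)_k$ form an instance of depth $J-1$ that is independent of $U_1$. Given this instance and $U_1$, the $E^k$ are independent, and the law of $E^k$ depends only on $(U_1,\mathcal T^k)$.

Now suppose the players are given an instance $(\mathcal T^k)_k$ of depth $J-1$. They publicly sample $U_1$, and then sample each $E^k$ from its law given $U_1$ alone. Player $k$ completes its tree from the conditional law given $(U_1,E^k,\mathcal T^k)$, arbitrarily where this is undefined. They then run rounds $2,\dots,R$.

By Pinsker's inequality, applied to each player, this changes the joint law by at most $K_0\sqrt{B'/M}$ in total variation. The induction hypothesis completes the proof. ∎

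Call the fresh Gaussian vectors used to build tree $k$ *private to $k$*. The columns of the $u_i$ are not private. Put $\kappa=1/(100K_0)$.

Let $\mathcal G$ be the following event. At each position and column, all the independent Gaussian vectors, planted or private, have squared norms within $\kappa$ of $1$ and pairwise inner products at most $\kappa$ in absolute value. Each condition fails with probability at most $2e^{-cq\kappa^2}$. Therefore $\Pr(\mathcal G)\ge0.9$ if
$$q\ge CK_0^2\big(J\log M+\log(K_0NQ)\big).\tag{1}$$
Lemmas 3, 4, 6 and 7 are stated on the event $\mathcal G$.

## Appendix C. The Hard Objective

The variables are a *clock* $s\in\mathbb R$ and blocks $z_0,\dots,z_N$. Block $z_i$ has columns $z_{i,a}\in\mathbb R^q$ for $a\in[Q]$. Write $z_{\cdot,a}=(z_{i,a})_i$. We use the norm $\max\{|s|,\max_a\|z_{\cdot,a}\|\}$. The dual norm of a gradient is
$$\|\nabla\mathcal F\|_\circ=|\partial_s\mathcal F|+\sum_a\|\nabla_{z_{\cdot,a}}\mathcal F\| .$$
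For a function $\phi$ of one or more columns, let $|\phi|_1$ be the pointwise sum of $|\phi|$ and the norms of its gradients in those columns.

Fix the following scalar functions. All except $h$ are smooth.

- $\varphi:[0,\infty)\to[1,2]$ satisfies $-0.01\le\varphi'\le0$, with $\varphi'=-0.01$ on $[0,36]$ and $\varphi=1$ on $[64,\infty)$. Define $\varphi_g$ and $\bar\varphi_u$ as for $w$.
- $\chi$ increases from $0$ to $1$ on $[-1,1]$, is constant on each side of this interval, and satisfies $\sum_{i\in\mathbb Z}\chi'(s-i)=1$.
- $\omega$ takes values in $[0,1]$, equals $1$ on $[0,1]$, vanishes outside $[-1,2]$, and satisfies $\sum_i|\omega'(s-i)|\le4$.
- $h(t)$ equals $0$ for $t\le0$, equals $t^2/2$ on $[0,1]$, and equals $t-1/2$ for $t\ge1$.
- In the Frobenius case, $\psi(t)=t$. In the spectral case, $\psi$ is nondecreasing, equals $0$ on $[0,1/4]$ and equals $1$ on $[1/3,\infty)$.

The ideal *well* at position $i$ is $\bar w_{u_i}$. The ideal *pull* between consecutive positions is
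$$\Psi_i(x,x')=\psi(\bar w_{u_i}(x))\,\bar\varphi_{u_{i+1}}(x')+\psi(\bar w_{u_{i+1}}(x'))\,\bar\varphi_{u_i}(x)\in[0,4].$$
When one of the two blocks is near its key, the pull draws the other block toward its own key.

Appendix D constructs wells $\Phi_i^k(x)=\operatorname{avg}_a\phi^k_{i,a}(x_a)$ and pulls $\Psi_i^k\ge0$ from tree $k$ alone. It also constructs reference functions, indexed by $k=0$. They have the following properties at every point. Here $\varepsilon_0$ is the absolute constant of Lemma 4, and $\vartheta$ is an error level given in Lemmas 6 and 7.

- **(P1)** $\phi^k_{i,a}$ takes values in $[0,1]$ and vanishes for $\|x_a\|\ge2$. The values, gradients and gradient Lipschitz constants of $\phi^k_{i,a}$ and $\Psi_i^k$ are at most $C$ in the norms above.
- **(P2)** $\operatorname{avg}_k|\phi^k_{i,a}-\phi^0_{i,a}|_1^2\le C/K_0$ and $\operatorname{avg}_k|\Psi_i^k-\Psi_i^0|_1^2\le C\vartheta^2$.
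- **(P3)** $|\phi^0_{i,a}-w_{u_{i,a}}|_1\le\varepsilon_0/2$ and $|\Psi_i^0-\Psi_i|_1\le\varepsilon_0/2$.

Let $\Lambda=\log(N+3)$, and define
$$\rho_i(s)=\sqrt{1+h(s-i-2)/\Lambda},\qquad \chi_-(s)=\sum_{i<0}(\chi(s-i)-1).$$
Let $\Psi^k_{-1}=\bar\varphi_{u_0}(z_0)$ for all $k$. The objective of type $k$ is
$$\begin{aligned}\mathcal F^k(s,z)={}&s-2\chi_-(s)-2\sum_{i=0}^N\chi(s-i)\,\Phi_i^k\Big(\frac{z_i}{\rho_i(s)}\Big)\\&-\frac1{100}\sum_{i=-1}^{N-1}\omega(s-i)\,\Psi_i^k(z_i,z_{i+1})+\sum_{i=0}^N\operatorname{avg}_ah\big(\|z_{i,a}\|-3\rho_i(s)\big).\end{aligned}$$
We call the last sum the *penalty*. Let $\mathcal F$ be the average of these objectives over clients. The radii $\rho_i$ widen old wells as the clock advances. This is why the heterogeneity grows with $\log N$ rather than $\sqrt N$.

**Lemma 3.** Assume (P1) and (P2). Then each $\mathcal F^k$ is $C$-smooth, $\|\nabla\mathcal F^k\|_\circ\le C\sqrt N$, and $\mathcal F(0)-\inf\mathcal F\le CN$. At every point,
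$$\operatorname{avg}_k\|\nabla\mathcal F^k-\nabla\mathcal F\|_\circ^2\le C(\Lambda^2/K_0+\vartheta^2).$$

*Proof.* We have $\rho_i^2\ge1+(s-i-3)_+/\Lambda$ and $0\le\rho_i'\le1/(2\Lambda\rho_i)$, and $\rho_i'=0$ for $i\ge s-2$. Also $|\rho_i''|\le h''(s-i-2)+\rho_i'^2$ almost everywhere. With sums over $0\le i\le N$, it follows that
$$\sum_{i\le s+1}\rho_i^{-2}\le C\Lambda^2,\qquad\sum_i\frac{\rho_i'}{\rho_i}\le C\Lambda,\qquad\sum_i\big(\rho_i'^2+|\rho_i''|\big)\le C.\tag{2}$$

*Regularity.* The wells and the penalty are averages over columns, so consider one column. Their Hessian in $z_{\cdot,a}$ is block diagonal with bounded blocks. The mixed derivative in $s$ and $z_{i,a}$ is $O(\chi'(s-i)+\rho_i')$, and these have a bounded sum of squares by (2). The second derivative in $s$ is $O(1+\sum_i(\rho_i'^2+|\rho_i''|))=O(1)$. At most three pulls are active at any $s$. This proves smoothness.

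The gradient has norm $O(\sqrt N+\sum_i\rho_i')=O(\sqrt N)$. Since $s-2\chi_-(s)\ge|s|-C$, we have $\inf\mathcal F\ge-CN$, while $\mathcal F(0)\le0$.

*Heterogeneity.* We bound the root mean square over $k$ of $\nabla(\mathcal F^k-\mathcal F^0)$. For the wells of one column, (P2) bounds the $z$-gradient by
$$CK_0^{-1/2}\Big(\sum_{i\le s+1}\rho_i^{-2}\Big)^{1/2}.$$
With Minkowski's inequality, it bounds the $s$-derivative by
$$CK_0^{-1/2}\sum_i\big(\chi'(s-i)+\rho_i'/\rho_i\big).$$
Both are at most $C\Lambda/\sqrt{K_0}$ by (2), and averaging over columns preserves this bound. The active pulls contribute at most $C\vartheta$. Centering at $\mathcal F$ instead of $\mathcal F^0$ costs a constant factor. ∎

**Lemma 4.** There is an absolute constant $\varepsilon_0>0$, independent of the constants in (P1) and (P2), with the following property. Assume (P1)–(P3), with $1/K_0$ and $\vartheta$ sufficiently small. If $\|\nabla\mathcal F(s,z)\|_\circ\le\varepsilon_0$, then $\bar w_{u_N}(z_N)\ge1/3$.

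*Proof.* By (P2) and (P3), the client averages of the wells and pulls are within $\varepsilon_0$ of the ideal ones in $|\cdot|_1$. Put $y_i=\bar w_{u_i}(z_i/\rho_i)$ for $0\le i\le N$. Put $y_i=1$ for $i<0$ and $y_i=0$ for $i>N$.

*Moving the clock.* Take the direction $\dot s=1$, $\dot z_{i,a}=\rho_i'\,\Pi(z_{i,a}/\rho_i)$, where $\Pi$ projects onto the ball of radius $3$. Its norm is at most $C$ by (2).

If $\|z_{i,a}\|\le3\rho_i$, then both $z_{i,a}/\rho_i$ and the penalty on this column have derivative zero. Otherwise the wells do not depend on this column, and $\|z_{i,a}\|-3\rho_i$ has derivative zero. Blocks in active pulls do not move. The derivative of $\mathcal F$ in this direction is therefore
$$1-2\sum_i\chi'(s-i)y_i$$
up to an error of $0.16+3\varepsilon_0$.

For small $\varepsilon_0$, this forces $\sum_i\chi'(s-i)y_i\in[1/3,2/3]$. With $j=\lfloor s\rfloor$, the sum is a convex combination of $y_j$ and $y_{j+1}$. Thus $-1\le j\le N$. Blocks $j$ and $j+1$, when they exist, have radius $1$. If $j=N$, then $y_N\ge1/3$, as claimed.

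*Moving one block.* Suppose instead that $j<N$. Write $\{j,j+1\}=\{i,i'\}$ with $y_i\ge1/3$ and $y_{i'}\le2/3$. Then $i'\ge0$. Let $r_a=\|z_{i',a}-u_{i',a}\|$, and move each column with $r_a>0$ directly away from $u_{i',a}$ at unit speed. With ideal wells and pulls, every term of the objective is nondecreasing in this direction.

Since $y_{i'}\le2/3$, at least $Q/6$ columns have $w(r_a^2)\le0.8$, and hence $r_a\ge0.03$. Consider such a column.

- If $r_a\le6$, pull $j$ contributes at least $\frac1Q\cdot\frac1{100}\cdot\frac13\cdot\frac{0.06}{100}$ to the derivative.
- If $r_a>6$, the penalty contributes at least $1/(2Q)$.

The derivative of $\mathcal F$ is therefore at least $3\cdot10^{-7}-3\varepsilon_0$. This exceeds $\varepsilon_0$ when $\varepsilon_0\le10^{-8}$, a contradiction. ∎

## Appendix D. Proofs of the Lower Bounds

In the Frobenius case, a client takes the best of all its candidate keys and smooths the result. The next lemma turns a comparison of values into a comparison of gradients.

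**Lemma 5.** Let $p_1,\dots,p_r$ be $\Gamma$-Lipschitz functions with $\Gamma$-Lipschitz gradients on a Euclidean space. Let $p=\max_jp_j$ and $\mu\ge2\Gamma$. Define the Moreau envelope
$$\mathcal Sp(x)=\min_y\big\{p(y)+\tfrac\mu2\|y-x\|^2\big\},$$
and let $y_1$ be the minimizer that defines $\mathcal Sp_1(x)$. Then:

(a) $\mathcal Sp$ is $\Gamma$-Lipschitz and $3\mu$-smooth.

(b) $|\mathcal Sp_1-p_1|\le\Gamma^2/\mu$ and $\|\nabla\mathcal Sp_1-\nabla p_1\|\le\Gamma^2/\mu$.

(c) With $e=p(y_1)-p_1(y_1)$, we have $0\le\mathcal Sp(x)-\mathcal Sp_1(x)\le e$ and $\|\nabla\mathcal Sp(x)-\nabla\mathcal Sp_1(x)\|^2\le4\mu e$.

*Proof.* The function $p+\frac\Gamma2\|\cdot\|^2$ is convex, so the inner problem is $\mu/2$-strongly convex. Its minimizer $y$ is $2$-Lipschitz in $x$ and satisfies $\|y-x\|\le\Gamma/\mu$. Moreover, $\nabla\mathcal Sp(x)=\mu(x-y)$. This gives (a), and (b) follows because $\nabla\mathcal Sp_1(x)=\nabla p_1(y_1)$. For (c), strong convexity gives
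$$\mathcal Sp_1(x)+\tfrac\mu4\|y-y_1\|^2\le p_1(y)+\tfrac\mu2\|y-x\|^2\le\mathcal Sp(x)\le\mathcal Sp_1(x)+e.\qquad∎$$

**Lemma 6.** In the Frobenius case, (P1)–(P3) can be met with $\vartheta^2=\theta^2+1/K_0$.

*Proof.* Let $p_{v,v'}(x,x')=w_v(x)\varphi_{v'}(x')+w_{v'}(x')\varphi_v(x)$. With maxima over all paths of tree $k$, set
$$\Phi_i^k=\mathcal S\big[\max w_{v_i}\big],\qquad\Psi_i^k=\mathcal S\big[\max p_{v_i,v_{i+1}}\big].$$
For $k=0$, use only the planted path. Take $\mu$ to be a large absolute constant. Lemma 5(a,b), together with $0\le\mathcal Sp\le p$, gives (P1) and (P3).

To prove (P2), fix a position $i$. Let $b_k(x)$ be the maximum of $|\langle x,g\rangle|$ over the vectors $g$ private to $k$ at that position. Set $b_k(x)=0$ if $\|x\|>10$ or $i=0$. Choosing one private vector per type gives a Gram matrix of norm at most $1+K_0\kappa\le2$. Hence
$$\sum_kb_k(x)^2\le200.\tag{3}$$

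Every key $v$ at this position has the form $v=(1-\beta^2)u+\beta\tilde g$, where $u=u_i$. Here $\tilde g$ is a combination of at most two private vectors, with coefficients in $[0,1]$. The value of $\beta$ is:

- $0$ on the planted path;
- $\theta_t$ for the $t$-th key of a sibling of a planted vertex;
- $1$ for all other keys.

Along any path, consecutive values $\beta,\beta'$ therefore satisfy
$$\beta\le\beta'\le2\beta+\theta.\tag{4}$$
On $\mathcal G$, we have $|\|v\|^2-1|\le3\kappa$. For $\|x\|\le10$ and $b=b_k(x)$, this gives
$$\|x-v\|^2-\|x-u\|^2\ge2\beta^2\langle x,u\rangle-4\beta b-4\kappa.\tag{5}$$

We claim that for all $x$,
$$\varphi_v(x)\le e^{\beta^2}\varphi_u(x)+b^2+\kappa,\qquad w_v(x)\le e^{-200\beta^2}w_u(x)+C(b^2+\kappa).\tag{6}$$

For the first inequality, both functions equal $1$ if $\|x\|>10$. Otherwise the right side of (5) is at least $-24\beta^2-2b^2-4\kappa$. The inequality follows from $-0.01\le\varphi'\le0$ and $\varphi\ge1$.

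The second inequality is trivial unless $\|x-v\|\le0.1$ and $b\le0.1$. In that case $\langle x,v\rangle\ge0.8$, so $\langle x,u\rangle\ge0.6$. The right side of (5) is then at least $\beta^2-20b^2-4\kappa$. The inequality follows because $w$ is nonincreasing and $200$-Lipschitz, and $w(r+t)\le e^{-200t}w(r)$ for $r,t\ge0$.

By (4), $\beta'^2-200\beta^2\le2\theta^2$ and $\beta^2-200\beta'^2\le0$. Multiplying the bounds in (6) gives
$$p_{v_i,v_{i+1}}(x,x')\le p_{u_i,u_{i+1}}(x,x')+C\big(b_k(x)^2+b_k(x')^2+\kappa+\theta^2\big),$$
where $b_k(x')$ is taken at position $i+1$. Likewise, $w_{v_i}(x)\le w_{u_i}(x)+C(b_k(x)^2+\kappa)$.

Apply Lemma 5(c), with $p_1$ given by the planted path. The point $y_1$ is the same for all types, so (3) applies there. Averaging over $k$, and using that all values lie in $[0,4]$, proves (P2). ∎

**Lemma 7.** In the spectral case, (P1)–(P3) can be met with $\vartheta^2=\theta^2+1/(\theta K_0)$.

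*Proof.* Take the ideal wells and pulls as the reference functions, so that (P3) is immediate.

*Wells.* Let $\phi_{i,a}^k=\sum_gw_g$, summed over the distinct vectors $g$ that occur in tree $k$ at position $i$ and column $a$. On $\mathcal G$, distinct vectors give disjoint supports, also across types. So at each point at most one type differs from the reference. This gives (P1) and (P2) for the wells.

*Pulls.* For a key $v$ at position $i$ in tree $k$, let $\sigma_v(x)=\operatorname{avg}_{a\in S_k}w_{v_a}(x_a)$. All successors of $v$ in the tree agree on the columns outside $S_k$. Call these columns $v_a^+$. The first half of $\Psi_i^k$ is
$$\psi(\Phi_i^k(x))\sum_v\psi(4\sigma_v(x))\operatorname{avg}_{a\notin S_k}\varphi_{v^+_a}(x_a').\tag{7}$$
The second half is the same expression with the two positions exchanged, using the unique predecessor of each key.

Distinct keys differ in every column of $S_k$, so $\sum_v\sigma_v\le1$. Hence at most $16$ summands in (7) are active at a point. Each summand is a smooth function of a bounded number of column averages. Such averages have bounded derivatives with respect to the largest column norm, however few columns they use. This proves (P1).

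Fix $x$. Let $r_k$ be the fraction of columns $a$ for which $x_a$ lies in the support of $w_g$ for some vector $g$ private to $k$ at position $i$ and column $a$. Then $\sum_kr_k\le1$. The functions $1_{S_k}-\theta$ are orthogonal, with mean square at most $\theta$. Bessel's inequality gives
$$\sum_k\Big(\operatorname{avg}_{a\in S_k}w_{u_{i,a}}(x_a)-\bar w_{u_i}(x)\Big)^2\le\frac1\theta .$$
Thus all but $C/\theta$ types satisfy both $r_k<\theta/20$ and $|\sigma_{u_i}(x)-\bar w_{u_i}(x)|<1/20$.

Fix such a type. Every $v\ne u_i$ has $\sigma_v\le r_k/\theta<1/16$, so it is inactive. There are two cases.

- If $\Phi_i^k(x)\le1/4$, then (7) and the corresponding half of $\Psi_i$ both vanish, together with their gradients.
- Otherwise $\sigma_{u_i}>3/20$, so $\psi(4\sigma_{u_i})=1$ near $x$. We have $|\Phi_i^k-\bar w_{u_i}|_1\le Cr_k$. Omitting the columns in $S_k$ changes $\bar\varphi_{u_{i+1}}$ by at most $C\theta$ in $|\cdot|_1$.

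In both cases the error is at most $C\theta$. Each remaining type has error at most $C$. The second half is handled in the same way, which proves (P2). ∎

**Proof of Theorems 2 and 3(b).** Let $\theta$ be the largest power of two not exceeding $c\min\{1,\delta/\epsilon\}$. With $K_0$ as in the respective theorem, Lemma 4 applies. Moreover, $\Lambda^2/K_0+\vartheta^2$ is at most a small constant times $(\delta/\epsilon)^2$ whenever $N\le T$.

Set $J=\lfloor cT/\ell\rfloor$. We may assume $J\ge1$. Set $M=100J^2K_0^2KB$ and $q=\lceil CK_0^2T\log(KBT)\rceil$, which satisfy (1).

We read $(s,z)$ from the entries of $W$ as follows.

- In the Frobenius case, use any $1+(N+1)q$ distinct entries. Since $Q=1$, the norms of Appendix C are within a factor $\sqrt2$ of the Euclidean norm.
- In the spectral case, place $s,z_{\cdot,1},\dots,z_{\cdot,Q}$ in distinct columns of $W$, on disjoint sets of rows. Each piece has norm at most $\|W\|$. A gradient supported on these entries has nuclear norm exactly $\|\cdot\|_\circ$.

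The dimension assumptions leave enough room in both cases.

Define $F^k(W)=(2\epsilon r/\varepsilon_0)\,\mathcal F^k((s,z)/r)$, where $r=C\epsilon/L$. By Lemmas 3, 6 and 7, on $\mathcal G$ these functions have the following properties.

- They are $L$-smooth, with gradients bounded by $C\epsilon\sqrt N\le\sqrt{L\Delta}$.
- The initial gap is at most $CN\epsilon^2/L\le\Delta$.
- The heterogeneity is at most $\delta$.

So Assumptions 1–3 hold. Taking $g^k=F^k$ and $f^k(y)=y$ also gives Assumption 4 with no noise.

By Lemma 4, an $\epsilon$-stationary point solves the hidden path problem. A successful protocol therefore solves that problem with probability at least $0.9\cdot\frac23=0.6$. Here each type acts as one player sending at most $KB$ bits per round, and the protocol is extended arbitrarily to inadmissible inputs.

If $R<J$, Lemma 2 bounds the same probability by $0.2$. Hence $R\ge J$. Finally, $\ell\le C\log(2+\epsilon/\delta)$ in the Frobenius case, and $\ell=2$ in the spectral case. ∎

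## Appendix E. Proof of Theorem 4

Assumption 3 gives $\|\nabla F^1-\nabla F\|_D\le\sqrt K\delta$ everywhere.

**Part (a).** Client 1 runs Algorithm 1 with $\tau=1$, or Algorithm 2, by itself. It uses $\nabla F^1$ as an estimate of $\nabla F$. The proofs in Appendix A use only the size of the estimation error. So for small $c$, it reaches accuracy $\epsilon/2$ with probability at least $2/3$. It then broadcasts the result to within $\epsilon/(2L)$.

**Part (b).** Rescale so that $L=\epsilon=1$, and treat matrices as Euclidean vectors. Then $F-F^1$ is $\lambda$-Lipschitz.

An *$(E,D,r)$-routine* starts at a common point $x$ and uses at most $r$ rounds. It either finds a $1$-stationary point or finds $y$ with $F(y)\le F(x)-E$ and $\|y-x\|\le D$. One hundred normalized gradient steps of unit length form a $(25,100,100)$-routine. Here gradients are sent to accuracy $0.1$, and we stop if the estimate has norm at most $0.9$.

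*Claim.* Suppose there is an $(E,D,r)$-routine with $D\le8E$ and $r\ge100$. Let $0<\eta\le1/2$ and $j=\lceil C\lambda^2/\eta^2\rceil$. Then there is a $((1-\eta)2^jE,\;2^jD,\;0.9\cdot2^jr)$-routine.

Let $A_0$ be the given routine. The routine $A_{i+1}$ first runs $A_i$ from $x$ to a point $y$. Client 1 then proposes a minimizer $y'$ of $F^1$ over
$$Y=\Big\{y':\ \|y'-y\|\le2^iD,\ \ \|y'-(2y-x)\|\le\frac{\eta2^iE}{8\lambda}\Big\},$$
and the clients report $F^k(y')-F^k(y)$. Since $F-F^1$ is $\lambda$-Lipschitz, $F(y')\le\min_YF+\eta2^iE/4$. The rounded proposal is projected back onto $Y$. With logarithmic precision, these two rounds certify one of the following.

- $F(y')\le F(y)-(1-\eta)2^iE$. Then return $y'$, *skipping* $2^i$ calls of $A_0$.
- $\min_YF>F(y)-(1-\eta/2)2^iE$. Then run $A_i$ again from $y$.

The claimed decrease and displacement of $A_j$ follow by induction.

To count rounds, arrange the $2^j$ executed or skipped calls in order. Spread each skipped displacement equally over its calls. Suppose that at most $1/8$ of the calls are skipped. Then, at each scale, at least half of the dyadic intervals have a second half that is at most half skipped.

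Such a second half, of length $2^i$, was executed and decreased $F$ by at least $(1-\eta/2)2^iE$. It therefore ended outside $Y$. Its mean displacement per call thus differs from that of the first half by at least $\eta E/(8\lambda)$.

The mean displacements over the dyadic intervals containing a uniformly random call form a martingale bounded by $D$. Orthogonality of its increments gives
$$D^2\ge\frac j2\Big(\frac{\eta E}{16\lambda}\Big)^2,$$
which is false for large $C$. Hence $A_j$ uses at most $\frac782^jr+2\cdot2^j\le0.9\cdot2^jr$ rounds. This proves the claim.

Apply the claim $t=\lfloor c(\lambda^{-2}\log T)^{1/3}\rfloor$ times, with $\eta=1/(2t)$ if $t\ge1$. Since $(1-\eta)^t\ge1/2$, the condition $D\le8E$ holds throughout. The final routine has $E\le CT$ and $r/E\le8\cdot0.9^t$. At most $T/E+1$ repetitions find a stationary point, using at most $CT\,0.9^t$ rounds. ∎
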